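\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate,fullpage,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scalar}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The tropicalization of entropic geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Hessian of the entropic barrier makes the interior of a polyhedron a Riemannian manifold, in which length counts the short steps of an interior point method. Allamigeon, Aznag, Gaubert and Hamdi showed that the tropicalization of the entropic central path can have exponentially many linear pieces. We ask whether the \emph{shortest} path to a near-optimal solution can be as intricate, and we prove that it can. We first determine the logarithmic limit of the entropic metric for polyhedra over Puiseux series: it is a piecewise Euclidean metric on the valuations of the slack vectors. We then construct linear programs with $2n$ inequalities in dimension $n$ in which every shortest path from the centroid to a sublevel set of the objective crosses a fixed hyperplane at least $2^{n-2}$ times. Both results extend to the universal, volumetric and logarithmic barriers.
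\end{abstract}

\maketitle

\section{Introduction}

Let $\Pcal \subset \R^n$ be a convex polyhedron with nonempty interior and containing no line. Its \emph{entropic barrier} is the Fenchel conjugate $f^*_\Pcal$ of
\[
f_\Pcal(\theta) \coloneqq \log \int_\Pcal e^{\scalar{\theta}{x}} dx \, .
\]
Bubeck and Eldan~\cite{BE15} proved that this is a self-concordant barrier on every convex body, and Chewi~\cite{Che21} that its parameter is at most $n$. Like any barrier $\phi$, it defines a Riemannian metric $\|\xi\|_x^2 \coloneqq \scalar{\xi}{\nabla^2\phi(x)\xi}$ on $\interior \Pcal$. Nesterov and Todd~\cite{NT02} observed that the associated distance measures, up to constant factors, the least number of short steps needed to go from one point to another. The best trajectory for a short-step method is thus a minimizing geodesic from the starting point to the set of near-optimal solutions. The central path is a substitute for this geodesic, and the two have been compared in terms of length~\cite{NT02,NN08}.

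The shape of the central path is well understood through tropical geometry. For a parametric family of linear programs, the log-barrier central path has a piecewise linear log-limit, which may have exponentially many pieces~\cite{ABGJ18}. The same limit was obtained for the entropic barrier in~\cite{AAGH20}, and then for all self-concordant barriers in~\cite{AGV22}. These results rest on the fact that the central path stays near the centers of the sublevel sets of the objective. A geodesic has no such obligation, and it is free to cut across the turns of the central path. This suggests the following question.
\begin{quote}
\emph{What is the tropicalization of the geodesics of the entropic barrier? Do the exponentially many turns disappear when the central path is replaced by the shortest path?}
\end{quote}
To our knowledge, this question has not been considered before. We answer the first part by identifying the limit metric, and the second part in the negative.

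We work over the real closed field $\K$ of absolutely convergent generalized real Puiseux series in a large parameter $t$, as in~\cite{AAGH20}. The valuation of $\bm z \in \K$ is $\val \bm z = \lim_{t \to \infty} \log_t |\bm z(t)|$, where $\log_t(\cdot) = \log(\cdot)/\log t$. Both $\val$ and $\log_t$ act entrywise on vectors. Let
\[
\bm \Pcal = \{ \bm x \in \K^n \colon \bm s(\bm x) \geq 0 \} \, , \qquad \bm s(\bm x) \coloneqq \bm b - \bm A \bm x \, ,
\]
where $\bm A \in \K^{m \times n}$ has rank $n$ and no zero row, and suppose that $\bm \Pcal$ has nonempty interior. Evaluating the data at $t \gg 1$ gives a real polyhedron $\bm \Pcal(t)$, with slack map $s_t$ and entropic distance $d_t$. The limit space is the \emph{tropical slack set}
\[
\Scal \coloneqq \{ \val \bm s(\bm x) \colon \bm x \in \K^n , \; \bm s(\bm x) > 0 \} \subset \R^m \, .
\]
A \emph{basis} is a set $B$ of $n$ indices whose rows form an invertible matrix $\bm A_B$. We call it \emph{optimal at} $u \in \Scal$ if it minimizes
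\begin{equation}\label{eq:optimal}
\sum_{i \in B} u_i - \val \det \bm A_B \, .
\end{equation}
All curves in this paper are Lipschitz. The \emph{speed} of a curve $u(\cdot)$ in $\Scal$ at time $\tau$ is $\bigl(\sum_{i \in B} \dot u_i(\tau)^2\bigr)^{1/2}$, where $B$ is optimal at $u(\tau)$. For almost every $\tau$ it does not depend on the choice of $B$ (Lemma~\ref{lemma:bases}). We denote by $d$ the resulting length metric on $\Scal$.

\begin{theorem}\label{th:metric}
Let $t$ tend to $+\infty$, possibly along a sequence.
\begin{enumerate}[(i)]
\item If $x_t, x'_t \in \interior \bm \Pcal(t)$ satisfy $\log_t s_t(x_t) \to u \in \R^m$ and $\log_t s_t(x'_t) \to u' \in \R^m$, then $u, u' \in \Scal$ and
\[
\lim_{t \to +\infty} \frac{d_t(x_t, x'_t)}{\log t} = d(u,u') \, .
\]
\item Let $\gamma_t \colon [0,1] \to \interior \bm \Pcal(t)$ be curves of constant speed and of length $(\ell + o(1)) \log t$, with $\log_t s_t(\gamma_t(0))$ bounded. Then a subsequence of $\log_t s_t(\gamma_t)$ converges uniformly to a curve in $\Scal$ whose speed is at most $\ell$ almost everywhere.
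\end{enumerate}
The same statements hold for the universal and volumetric barriers. They hold for the logarithmic barrier if the speed is replaced by the Euclidean speed in $\R^m$.
\end{theorem}

In particular, minimizing geodesics tropicalize to shortest curves of $(\Scal, d)$. No genericity or regularity assumption is needed. For instance, if $\bm \Pcal$ is a simple polytope that does not depend on $t$, then $\Scal$ is a union of Euclidean orthants, one for each vertex. For an $m$-gon, this is a flat cone of angle $m\pi/2$.

Our second result concerns the following linear programs. Let $n \geq 2$ and $h_j \coloneqq (3n)^{2j}$. Define linear forms by $p_1 = q_1 \coloneqq x_1$ and, for $1 \leq j < n$,
\[
\bar x_{j+1} \coloneqq q_j - x_{j+1} \, , \qquad
p_{j+1} \coloneqq p_j + t^{h_j} x_{j+1} \, , \qquad
q_{j+1} \coloneqq p_j + t^{h_j} \bar x_{j+1} \, .
\]
We consider
\begin{equation}\label{eq:LP}
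\text{minimize} \enspace q_n \enspace \text{subject to} \enspace x_1 \geq 0 \, , \quad 0 \leq x_{j+1} \leq q_j \enspace (1 \leq j < n) \, , \quad p_n \leq 1 \, .
\end{equation}
There are $2n$ inequalities, the feasible set is a pyramid over a combinatorial cube, and the optimal value is $0$. We call \emph{admissible} a curve in the interior of the feasible set that starts at the centroid and ends in the sublevel set $\{ q_n \leq t^{-h_n} \}$.

\begin{theorem}\label{th:exp}
Equip the interior of the feasible set of~\eqref{eq:LP} with the metric of the entropic, universal, volumetric or logarithmic barrier.
\begin{enumerate}[(i)]
\item There is a piecewise linear curve with at least $2^{n-1}$ linear pieces to which $\log_t s_t(\gamma_t)$ converges uniformly, whenever the $\gamma_t \colon [0,1] \to \R^n$ are admissible, have constant speed, and are shortest up to a factor $1 + o(1)$.
\item There is $\eps_n > 0$ such that, for $t \gg 1$, every admissible curve that is shortest up to a factor $1 + \eps_n$ crosses the hyperplane $x_1 = 2 x_2$ at least $2^{n-2}$ times.
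\end{enumerate}
\end{theorem}

Thus the optimal trajectory itself can oscillate exponentially often. The theorem is about curves of nearly minimal length, and it is not an iteration bound for arbitrary methods. Indeed, a straight segment is always shortest up to a factor depending only on $m$ and $n$ (Lemma~\ref{lemma:stable}).

The closest precedent for Theorem~\ref{th:metric} is the work of Flamm and Parreau~\cite{FP25}, who describe the rescaled limits of Hilbert geometries, including the asymptotic cone of a fixed polytope. The Hilbert distance is given by a cross-ratio, and segments are geodesic for it. No such formula is available for Hessian metrics, and comparing them with the Hilbert metric up to constants does not determine their geodesics. The bases minimizing~\eqref{eq:optimal} come from the theory of valuated matroids~\cite{DW92}. The local product structure that we use is a real counterpart of the splitting of matroids along the cells of a tropical linear space~\cite{Spe08}. The programs~\eqref{eq:LP} are built one dimension at a time, like the deformed products of~\cite{KM72,AZ99} and the instances of~\cite{ABGJ18,AGV22}. The doubling mechanism is different here: a shortest curve between two mirror images must touch the mirror, and we control where it does so.

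Section~\ref{sec:prelim} collects the properties of barriers and of tropical slack sets that we need. We prove Theorem~\ref{th:metric} in Section~\ref{sec:main}, and Theorem~\ref{th:exp} in Section~\ref{sec:exp}.

\section{Preliminaries on barrier metrics and tropical slack sets}\label{sec:prelim}

Consider first a real polyhedron $\Pcal = \{ x \colon s(x) \geq 0 \}$, where $s(x) = b - Ax$, the matrix $A \in \R^{m \times n}$ has rank $n$, and $s(x) > 0$ for some $x$. Here we allow zero rows. Besides $f^*_\Pcal$, we consider the \emph{universal} barrier~\cite{NN94}, the \emph{volumetric} barrier~\cite{Vai96} and the \emph{logarithmic} barrier, which are respectively
\[
\log \vol (\Pcal - x)^\circ \, , \qquad
\frac12 \log \det \sum_{i} \frac{A_i^\top A_i}{s_i(x)^2} \, , \qquad
- \sum_i \log s_i(x) \, ,
\]
where $(\cdot)^\circ$ denotes the polar set. We omit the constant factors sometimes put in front of them, which only rescale the metric. Let $M = M(x)$ be the matrix with rows $A_i/s_i(x)$. Then $-M$ is the differential of $\log s$ at $x$, and $\Pcal - x = \{ y \colon My \leq \one \}$.

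\begin{lemma}\label{lemma:barrier}
Each of the four barriers $\phi$ has the following properties.
\begin{enumerate}[(i)]
\item Its Hessian is positive definite, and $\|\xi\|_x = \Ncal(M(x), \xi)$ for a function $\Ncal$ that is continuous on the pairs $(M,\xi)$ with $M$ of rank $n$. Moreover, $\Ncal(MT, \xi) = \Ncal(M, T\xi)$ for invertible $T$.
\item The barrier of a product is the sum of the barriers of the factors, up to a constant.
\item If $b = 0$, then $\|x\|_x^2 = \nu$ and $|\scalar{\nabla\phi(x)}{\xi}| \leq \sqrt{\nu} \, \|\xi\|_x$, and $\phi(rx) = \phi(x) - \nu \log r$ for $r > 0$. Here $\nu = m$ for the logarithmic barrier, and $\nu = n$ for the others.
\end{enumerate}
\end{lemma}

\begin{proof}
Affine invariance up to a constant and the formula for $\phi(rx)$ follow from the definitions. Differentiating this formula gives $\scalar{\nabla \phi(x)}{x} = -\nu$ and $\nabla^2\phi(x) x = -\nabla\phi(x)$, whence the rest of~(iii). Property~(ii) is also immediate, except for the universal barrier. There it follows from the identity $n! \vol (\Pcal - x)^\circ = \int \exp(-\sup_{z \in \Pcal}\scalar{y}{z-x}) \, dy$.

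It remains to check positivity and continuity. They are clear for the logarithmic barrier. The Hessian of the volumetric barrier is a rational function of $M$, and it dominates $\sum_i \sigma_i M_i^\top M_i$, where $\sigma_i = M_i (M^\top M)^{-1} M_i^\top$~\cite{Vai96}. The Hessian of the universal barrier is $(n+1)(n+2) \, \mathbb{E}[YY^\top] - (n+1)^2 \, \mathbb{E}[Y] \mathbb{E}[Y]^\top$, where $Y$ is uniform on the convex hull of $0$ and the rows of $M$. Both claims follow in these cases.

For the entropic barrier, write $f_M$ for the log-Laplace transform of $\{ y \colon My \leq \one \}$. Its Hessian is a positive definite covariance matrix, and $\nabla f_M$ maps the open domain of $f_M$ bijectively onto the interior of this polyhedron~\cite[Chapter~9]{BN78}. The Hessian of $f_M^*$ at $0$ is $\nabla^2 f_M(\theta_M)^{-1}$, where $\nabla f_M(\theta_M) = 0$. Fix $M_0$. We have $\scalar{\theta_{M_0}}{y} < 0$ for all $y \neq 0$ with $M_0 y \leq 0$. By compactness of the unit sphere, there is $c > 0$ such that $\scalar{\theta}{y} \leq -c\|y\|_2$ whenever $(M,\theta)$ is close to $(M_0, \theta_{M_0})$, $My \leq \one$ and $\|y\|_2 \geq 1/c$. Dominated convergence shows that $\nabla f_M(\theta)$ and $\nabla^2 f_M(\theta)$ are jointly continuous near $(M_0, \theta_{M_0})$. The implicit function theorem then gives the continuity of $\theta_M$, and so that of $\Ncal$.
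\end{proof}

\begin{lemma}\label{lemma:stable}
There is $C > 0$, depending only on $m$ and $n$, such that
\[
C^{-1} \|M\xi\|_2 \leq \Ncal(M,\xi) \leq C \|M\xi\|_2 \, .
\]
The segment between two interior points $x, x'$ has length at most $C \|\log s(x) - \log s(x')\|_1$. Finally, if $\|(M' - M)\xi\|_2 \leq \eta \|M\xi\|_2$ for all $\xi$, then $\Ncal(M',\xi) = (1 + o(1)) \, \Ncal(M,\xi)$ as $\eta \to 0$, uniformly in $M$, $M'$ and $\xi$.
\end{lemma}

\begin{proof}
A change of variables reduces the first and last claims to the case $M^\top M = I$. Such matrices form a compact set, so Lemma~\ref{lemma:barrier}(i) applies uniformly. The bound for segments follows from the first claim, since each slack is monotone along a segment.
\end{proof}

In particular, the four metrics are complete, and shortest curves exist.

We now return to $\bm \Pcal$ and its tropical slack set. A \emph{lift} of $u \in \Scal$ is a point $\bm x$ with $\bm s(\bm x) > 0$ and $\val \bm s(\bm x) = u$. It satisfies $\log_t s_t(\bm x(t)) \to u$. We recall two facts. First, the valuation of a polyhedron contained in $\K_{\geq 0}^m$ is a tropical polyhedron~\cite[Proposition~7]{ABGJ18}, so that $\Scal$ is closed in $\R^m$. Second, an inclusion between two polyhedra over $\K$, possibly empty, remains true after evaluation at $t \gg 1$~\cite[Proposition~2]{AAGH20}.

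\begin{lemma}\label{lemma:limit}
If $x_t \in \interior \bm \Pcal(t)$ and $\log_t s_t(x_t) \to u \in \R^m$ along a sequence $t \to +\infty$, then $u \in \Scal$.
\end{lemma}

\begin{proof}
For $\eps > 0$, the polyhedron $\{ \bm x \colon t^{u_i - \eps} \leq \bm s_i(\bm x) \leq t^{u_i + \eps} \text{ for all } i \}$ has nonempty evaluations for arbitrarily large $t$. Hence it is nonempty, and $u$ is in the closure of $\Scal$.
\end{proof}

Set $\bm s_0 \coloneqq 1$, and give every vector of $\R^m$ an extra entry of index $0$ equal to $0$. For a basis $B$, each slack has a unique expansion
\begin{equation}\label{eq:expansion}
\bm s_j = \sum_{i \in B \cup \{0\}} \bm \lambda_{ji} \bm s_i \, .
\end{equation}
We say that the term $(j,i)$ is \emph{tight at} $u$ if $\val \bm \lambda_{ji} + u_i = u_j$. A vector $v \in \R^m$ is \emph{tangent at} $u$ if $v_j = v_i$ for every tight term $(j,i)$ of every basis optimal at $u$. We will often use the fact that two Lipschitz functions of time have the same derivative at almost every time where they are equal. It implies that, for any curve in $\Scal$, the vector $\dot u(\tau)$ is tangent at $u(\tau)$ for almost every $\tau$.

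\begin{lemma}\label{lemma:bases}
Let $u \in \Scal$.
\begin{enumerate}[(i)]
\item A basis $B$ is optimal at $u$ if and only if $\val \bm \lambda_{ji} + u_i \leq u_j$ for all $j \in [m]$ and $i \in B$. In this case the inequality also holds for $i = 0$, and each expansion has a tight term.
\item If $v$ is tangent at $u$, then $|v|_u \coloneqq (\sum_{i \in B} v_i^2)^{1/2}$ is the same for all bases $B$ optimal at $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any set $B'$ of $n$ indices, $\det \bm A_{B'} = \det (\bm \lambda_{ji})_{j \in B', i \in B} \det \bm A_B$. If the inequalities of~(i) hold, the Leibniz formula gives
\begin{equation}\label{eq:leibniz}
\val \det \bm A_{B'} - \val \det \bm A_B \leq \sum_{j \in B'} u_j - \sum_{i \in B} u_i \, ,
\end{equation}
so $B$ is optimal. Conversely, applying~\eqref{eq:leibniz} to $B' = (B \setminus \{i\}) \cup \{j\}$ gives the inequality for $j \notin B$, and the case $j \in B$ is trivial. The rest of~(i) follows by evaluating~\eqref{eq:expansion} at a lift of $u$.

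If $B'$ is optimal too, then~\eqref{eq:leibniz} is an equality. Some bijection between $B'$ and $B$ therefore consists of tight terms, and $(v_j)_{j \in B'}$ is a permutation of $(v_i)_{i \in B}$.
\end{proof}

\section{Proof of Theorem~\ref{th:metric}}\label{sec:main}

We treat the four barriers together. For the logarithmic barrier, $|v|_u$ stands for $\|v\|_2$. The main step is to show that, near a point of $\Scal$, moving in a tangent direction amounts to rescaling the factors of a product of cones.

\begin{lemma}\label{lemma:local}
Let $v$ be tangent at $u \in \Scal$. There is $\delta > 0$ with the following property. Put
\[
U_t \coloneqq \{ x \in \interior \bm \Pcal(t) \colon \|\log_t s_t(x) - u\|_\infty \leq \delta \} \, .
\]
Let $\log_t s_t(x_t) \to u$, and let $\sigma > 0$ satisfy $\sigma \|v\|_\infty < \delta$. Then:
\begin{enumerate}[(i)]
\item there are points $y_t$ with $\log_t s_t(y_t) \to u + \sigma v$ and $d_t(x_t, y_t) \leq (\sigma |v|_u + o(1)) \log t$;
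\item if $\log_t s_t(x'_t) \to u'$, every curve in $U_t$ from $x_t$ to $x'_t$ has length at least
\[
\bigl(\sigma |v|_u - C \|u' - u - \sigma v\|_1 - o(1)\bigr) \log t \, .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a basis $B$ optimal at $u$, and use $(s_i)_{i \in B}$ as affine coordinates; we drop the index $t$ from the slacks. Let $\tilde s_j$ be the sum of the tight terms of~\eqref{eq:expansion}, evaluated at $t$. Note that $\tilde s_i = s_i$ for $i \in B$. Let $\tilde \Pcal_t$ be the polyhedron defined by the $m$ inequalities $\tilde s_j \geq 0$.

We first compare the two metrics. By Lemma~\ref{lemma:bases}(i), we can choose $\delta$ such that $\val \bm \lambda_{ji} + u_i \leq u_j - 4\delta$ for all terms that are not tight. At a point where $|\log_t s_i - u_i| \leq \delta$ for all $i \in B$, these terms satisfy
\begin{equation}\label{eq:discarded}
\bm \lambda_{ji}(t) s_i = O(t^{u_j - 3\delta}) \, .
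\end{equation}
On $U_t$ we have $s_j \geq t^{u_j - \delta}$, so $\tilde s_j / s_j \to 1$ uniformly. In particular $U_t \subset \interior \tilde \Pcal_t$ for $t \gg 1$. Moreover, the differential of $s_j - \tilde s_j$ in a direction $\xi$ is a sum of terms $-\bm \lambda_{ji}(t) s_i \, M_i \xi$ that are not tight, with $i \in B$. It is therefore $o(1) s_j \|M\xi\|_2$. It follows that the matrices $M$ and $\tilde M$ of the two polyhedra satisfy $\|(\tilde M - M)\xi\|_2 = o(1) \|M\xi\|_2$ on $U_t$. By Lemma~\ref{lemma:stable}, the metrics of $\bm \Pcal(t)$ and $\tilde \Pcal_t$ agree on $U_t$ up to a uniform factor $1 + o(1)$.

Since $v$ is tangent, $\tilde s_j$ only involves coordinates $s_i$ with $v_i = v_j$, and it has no constant term unless $v_j = 0$. Hence $\tilde \Pcal_t$ is a product, with one factor for each value $\rho$ taken by $(v_i)_{i \in B}$, and the factors with $\rho \neq 0$ are cones. Let $\phi_\rho$ be the barrier of such a cone, and $\nu_\rho$ its degree as in Lemma~\ref{lemma:barrier}(iii). Then
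\[
\sum_{\rho \neq 0} \rho^2 \nu_\rho = |v|_u^2 \, .
\]
Let $F_\sigma$ be the map that multiplies the coordinate $s_i$ by $t^{\sigma v_i}$ for each $i \in B$. It multiplies every $\tilde s_j$ by $t^{\sigma v_j}$. By Lemma~\ref{lemma:barrier}(ii) and~(iii), the curve $\sigma \mapsto F_\sigma(x_t)$ has speed $|v|_u \log t$ in $\tilde \Pcal_t$. The function $\Psi \coloneqq -\sum_{\rho \neq 0} \rho \, \phi_\rho$ increases along this curve at rate $|v|_u^2 \log t$. By Lemma~\ref{lemma:barrier}(iii) and the Cauchy--Schwarz inequality, $\Psi$ is $|v|_u$-Lipschitz for the distance $\tilde d_t$ of $\tilde \Pcal_t$. We conclude that the curve is minimizing:
\begin{equation}\label{eq:calibration}
\tilde d_t(x_t, F_\sigma(x_t)) = \sigma |v|_u \log t \, .
\end{equation}

Take $y_t \coloneqq F_\sigma(x_t)$. We have $\log_t \tilde s(F_{\sigma'}(x_t)) \to u + \sigma' v$ uniformly in $\sigma' \in [0,\sigma]$. By~\eqref{eq:discarded}, the same holds with $s$ in place of $\tilde s$. The arc from $x_t$ to $y_t$ thus lies in $U_t$ for $t \gg 1$, which proves~(i). A curve as in~(ii) has length at least $(1 - o(1)) \, \tilde d_t(x_t, x'_t)$, and
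\[
\tilde d_t(x_t, x'_t) \geq \tilde d_t(x_t, y_t) - \tilde d_t(y_t, x'_t) \, .
\]
We apply~\eqref{eq:calibration} to the first term, and the bound of Lemma~\ref{lemma:stable} for segments in $\tilde \Pcal_t$ to the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:metric}]
We start with~(ii). By Lemma~\ref{lemma:stable}, the curves $\log_t s_t(\gamma_t)$ are uniformly Lipschitz. A subsequence converges uniformly to a curve $u(\cdot)$, which lies in $\Scal$ by Lemma~\ref{lemma:limit}. Let $\tau < 1$ be a time at which $v \coloneqq \dot u(\tau)$ exists and is tangent at $u(\tau)$. For small $\sigma > 0$ and $t \gg 1$, the arc $\gamma_t([\tau, \tau + \sigma])$ lies in the set $U_t$ attached to $u(\tau)$ and $v$. Lemma~\ref{lemma:local}(ii) gives
\[
\sigma \ell \geq \sigma |v|_{u(\tau)} - C \|u(\tau + \sigma) - u(\tau) - \sigma v\|_1 \, .
\]
Dividing by $\sigma$ and letting $\sigma \to 0^+$, we obtain $|v|_{u(\tau)} \leq \ell$.

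We turn to~(i). The points $u$ and $u'$ belong to $\Scal$ by Lemma~\ref{lemma:limit}, and $d_t(x_t,x'_t)/\log t$ is bounded by Lemma~\ref{lemma:stable}. Applying~(ii) to minimizing geodesics shows that its lower limit is at least $d(u,u')$.

For the converse, define $\bar d(u,u') \coloneqq \limsup_t d_t(x_t, x'_t)/\log t$ for $u, u' \in \Scal$, where $x_t$ and $x'_t$ are the evaluations of lifts of $u$ and $u'$. By Lemma~\ref{lemma:stable}, any other points with the same log-limits give the same ratio up to $o(1)$, and $\bar d(u,u') \leq C \|u - u'\|_1$. The function $\bar d$ also satisfies the triangle inequality. Let $u(\cdot)$ be a curve in $\Scal$. For almost every $\tau$, Lemma~\ref{lemma:local}(i) yields
\[
\bar d(u(\tau), u(\tau + \sigma)) \leq \sigma |\dot u(\tau)|_{u(\tau)} + o(\sigma) \qquad (\sigma \to 0^+) \, .
\]
The Lipschitz function $\tau \mapsto \bar d(u(0), u(\tau))$ therefore has derivative at most the speed of the curve, almost everywhere. Integrating gives $\bar d \leq d$.
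\end{proof}

Suppose that the inequalities $\bm x_i \geq 0$ are among those defining $\bm \Pcal$, and that $x = \val \bm x$ is interior to $\val \bm \Pcal$. Then these inequalities form an optimal basis at $\val \bm s(\bm x)$. Otherwise some expansion~\eqref{eq:expansion} would involve a cancellation, and we could leave $\bm \Pcal$ by doubling or halving a coordinate, contrary to~\cite[Proposition~3]{AAGH20}. Over the interior of $\val \bm \Pcal$, the limit of the entropic metric is thus the Euclidean metric. The minimum of~\eqref{eq:optimal} is then $\sum_i x_i$, the expression of the tropical barycentric volume that appears in~\cite[Section~3]{AAGH20}.

\section{Tropical geodesics with exponentially many linear pieces}\label{sec:exp}

We write $\vee$ for the entrywise maximum, and $u + \theta$ for $u + \theta \one$ when $\theta \in \R$. We set $\iota \coloneqq 1$ for the logarithmic barrier and $\iota \coloneqq 0$ for the other three.

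For $1 \leq j \leq n$, consider the cone in $\K^j$ on which the slacks $x_1, x_2, \bar x_2, \dots, x_j, \bar x_j$ of~\eqref{eq:LP} are nonnegative. Let $\Scal_j$ be its tropical slack set, with coordinates $u_1, u_2, \bar u_2, \dots, u_j, \bar u_j$. The forms $p_j$ and $q_j$ are positive combinations of slacks. Their valuations are therefore the functions $\alpha_j$ and $\beta_j$ given by $\alpha_1 = \beta_1 = u_1$ and
\[
\alpha_{j+1} = \alpha_j \vee (h_j + u_{j+1}) \, , \qquad \beta_{j+1} = \alpha_j \vee (h_j + \bar u_{j+1}) \, .
\]
We have $\Scal_1 = \R$. Since $x_{j+1}$ and $\bar x_{j+1}$ are arbitrary positive series with sum $q_j$,
\[
\Scal_{j+1} = \{ (u, u_{j+1}, \bar u_{j+1}) \colon u \in \Scal_j \, , \; u_{j+1} \vee \bar u_{j+1} = \beta_j(u) \} \, .
\]
Each $\Scal_j$ is stable under $\vee$ and under the addition of constants. Writing $z$ for the valuation of the last slack $1 - p_n$, the tropical slack set of~\eqref{eq:LP} is
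\[
\Scal = \{ (u,z) \colon u \in \Scal_n \, , \; \alpha_n(u) \vee z = 0 \} \, .
\]
Finally, put $w_1 \coloneqq u_1$ and $w_i \coloneqq \min(u_i, \bar u_i)$ for $i \geq 2$.

\begin{lemma}\label{lemma:speed}
The squared speed of a curve in $\Scal$ is almost everywhere equal to
\[
\dot z^2 + \sum_{i \leq n} \dot w_i^2 + \iota \sum_{i < n} \dot \beta_i^2 \, .
\]
\end{lemma}

\begin{proof}
For $\iota = 1$, this holds because $\{u_{i+1}, \bar u_{i+1}\} = \{w_{i+1}, \beta_i\}$. Let $\iota = 0$, and fix a point of $\Scal$. Let $B$ consist of $x_1$ and, in each pair $(x_i, \bar x_i)$, of a slack of valuation $w_i$. This is a basis, since the system is triangular.

Call a form \emph{good} if no term of its expansion in $B$ has a greater valuation than the form itself. The slacks in $B$ are good, and so are positive combinations of good slacks. If $q_i$ is good, then so is the slack of the pair $(x_{i+1}, \bar x_{i+1})$ that is not in $B$. Indeed, this slack is $q_i$ minus the other one, and its valuation is $\beta_i$. By induction, all the $x_i$, $\bar x_i$, $p_i$ and $q_i$ are good.

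If $z = 0$, then $1 - p_n$ is good as well, and $B$ is optimal by Lemma~\ref{lemma:bases}(i). At almost every such time, $\dot z = 0$. If $z < 0$, then $\alpha_n = 0$, so some term $\bm \lambda_i \bm s_i$ of $p_n$ has valuation $0$. This term equals $1$ minus the slack $1 - p_n$ minus the other terms of $p_n$, and all of these have valuation at most $0$. Substituting this expression shows that exchanging $\bm s_i$ for $1 - p_n$ gives an optimal basis. The valuation of $\bm s_i$ equals the constant $-\val \bm \lambda_i$, so its derivative vanishes at almost every such time. The formula follows in both cases.
\end{proof}

The induction requires a slightly larger family of metrics. For an integer $0 \leq \kappa \leq n - j$, let $\Phi_{j,\kappa} \colon \Scal_j \to \R^N$ be the map whose coordinates are
\[
w_1, \dots, w_j \, ; \qquad \beta_1, \dots, \beta_{j-1} \enspace \text{(only if $\iota = 1$)} \, ; \qquad \kappa \text{ copies of } \beta_j \, .
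\]
Note that $N \leq 2n - 1$. We measure a curve in $\Scal_j$ by the Euclidean length of its image under $\Phi_{j,\kappa}$, and denote the resulting distance by $d_{j,\kappa}$. When $\iota = 0$, only $\kappa = 0$ is needed. Along a curve, the derivative of each $u_i$, $\bar u_i$, $\alpha_i$ and $\beta_i$ is almost everywhere equal to one of the $\dot w_k$, by induction on $i$. These functions are therefore $1$-Lipschitz for $d_{j,\kappa}$.

Let $D_j \coloneqq h_1 + \dots + h_{j-1}$, so that
\begin{equation}\label{eq:h}
h_j > (8n^2 + 1) D_j \, .
\end{equation}
We define points $P_j, Q_j \in \Scal_j$ by $P_1 = Q_1 \coloneqq 0$ and
\[
P_{j+1} \coloneqq (P_j, -h_j, D_j) \, , \qquad Q_{j+1} \coloneqq (P_j, D_j, -h_j) \, .
\]
By induction, $\alpha_j(P_j) = \beta_j(Q_j) = 0$ and $\beta_j(P_j) = \alpha_j(Q_j) = D_j$. These points are the tropical barycenters, i.e., the greatest elements, of $\{\alpha_j \leq 0\}$ and $\{\beta_j \leq 0\}$:
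\begin{equation}\label{eq:top}
u \leq P_j + \alpha_j(u) \quad \text{and} \quad u \leq Q_j + \beta_j(u) \qquad \text{for all } u \in \Scal_j \, .
\end{equation}
Indeed, $\alpha_{j+1} \leq 0$ implies $u_{j+1} \leq -h_j$ and $\alpha_j \leq 0$. By induction, the component in $\Scal_j$ is then at most $P_j$, and so $\bar u_{j+1} \leq \beta_j \leq D_j$. The case of $\beta_{j+1}$ is symmetric. In particular, $|\alpha_j - \beta_j| \leq D_j$ on $\Scal_j$, and $\|P_j - Q_j\|_\infty \leq D_j$.

Fix $(j,\kappa)$. Let $V(u)$ be the mean of the coordinates of $\Phi_{j,\kappa}(u) - \Phi_{j,\kappa}(Q_j)$, and let $\pi u \coloneqq u - V(u)$. The map $\Phi_{j,\kappa}$ commutes with the addition of constants. Hence the squared speed of a curve $u(\cdot)$ is the squared speed of $\pi u(\cdot)$ plus $N \dot V^2$. In other words, $\Scal_j$ is the metric product of $\{V = 0\}$ and a line:
\begin{equation}\label{eq:product}
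d_{j,\kappa}(u,u')^2 = d_{j,\kappa}(\pi u, \pi u')^2 + N (V(u) - V(u'))^2 \, .
\end{equation}
We always parametrize shortest curves at constant speed. The shortest curves from $P_j + \theta$ to $Q_j + \theta'$ are then obtained from the shortest curves from $P_j$ to $Q_j$ by adding an affine function of time to all coordinates.

The next lemma says that a strong enough incentive to decrease $\beta_j$ attracts the endpoint of a shortest curve exactly onto the line $Q_j + \R\one$.

\begin{lemma}\label{lemma:attract}
Let $1 \leq j \leq n$ and $0 \leq \kappa \leq n - j$.
\begin{enumerate}[(i)]
\item For $\omega \geq 1$, the function $G(u) \coloneqq d_{j,\kappa}(P_j, u)^2 + \omega (h_j + \beta_j(u))^2$ has a unique minimizer on $\Scal_j$, and this minimizer lies in $Q_j + \R\one$.
\item The point $Q_j - h_j$ is the unique point of $\{ \beta_j \leq -h_j \}$ nearest to $P_j$.
\item If $\eta \colon [0,1] \to \Scal_j$ is a shortest curve from $P_j + \theta$ to $Q_j + \theta'$, then for $0 \leq \sigma < 1$,
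\[
\alpha_j(\eta(\sigma)) - h_j \leq (1 - \sigma)(\theta - h_j) + \sigma \theta' < \beta_j(\eta(\sigma)) \, .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We abbreviate $d_{j,\kappa}$ to $d$, and $h_j$ to $h$. If $u \leq u'$, the curve $\sigma \mapsto u \vee (u' - \sigma)$ joins $u'$ to $u$ in $\Scal_j$. All coordinates of $\Phi_{j,\kappa}$ are nonincreasing along it. Bounding the Euclidean norm by the $\ell_1$-norm, we get
\begin{equation}\label{eq:monotone}
d(u,u') \leq N (V(u') - V(u)) \, .
\end{equation}
Let $a \coloneqq V(P_j)$ and $L \coloneqq d(\pi P_j, Q_j)$. Then $|a| \leq D_j$. Applying~\eqref{eq:monotone} to $P_j \leq Q_j + D_j$ and using~\eqref{eq:product}, we find $L \leq 2N D_j \leq 4n D_j$. Thus~\eqref{eq:h} implies
\begin{equation}\label{eq:strong}
h + a > (N+1) L \, .
\end{equation}

For $u \in \Scal_j$, put $e \coloneqq \beta_j(u) - V(u) = \beta_j(\pi u)$. By~\eqref{eq:top} we have $\pi u \leq Q_j + e$. It follows that $e \geq 0$, and that $d(\pi u, Q_j) \leq Ne$ by~\eqref{eq:product} and~\eqref{eq:monotone}. In particular, $e = 0$ if and only if $u \in Q_j + \R\one$. The triangle inequality gives
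\begin{equation}\label{eq:sharp}
d(P_j, u)^2 \geq L^2 - 2LNe + N (V(u) - a)^2 \, ,
\end{equation}
with equality when $e = 0$.

(i) We have $h + \beta_j(u) = h + e + V(u)$. Minimizing over the value of $V(u)$ yields
\begin{align*}
G(u) & \geq L^2 - 2LNe + \frac{N\omega}{N + \omega} (h + a + e)^2 \\
& \geq L^2 + \frac{N\omega}{N + \omega} (h + a)^2 + 2Ne \Bigl( \frac{h + a}{N + 1} - L \Bigr) \, .
\end{align*}
The last term is positive when $e > 0$, by~\eqref{eq:strong}. On the line $e = 0$, the function $G$ is a strictly convex quadratic whose minimum is the sum of the first two terms.

(ii) If $\beta_j(u) \leq -h$, then $a - V(u) \geq h + a + e$. So~\eqref{eq:sharp} gives
\[
d(P_j,u)^2 \geq L^2 + N(h + a)^2 + 2Ne(h + a - L) \, .
\]
By~\eqref{eq:strong}, the value $L^2 + N(h+a)^2$ is attained exactly when $e = 0$ and $V(u) = -h$.

(iii) By the product structure, $V(\eta(\sigma)) = (1 - \sigma)(\theta + a) + \sigma\theta'$, and $\pi\eta(\sigma)$ is at distance $\sigma L$ from $\pi P_j = P_j - a$. The right inequality follows from $\beta_j \geq V$ and $a > -h$. Since $\alpha_j$ is $1$-Lipschitz,
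\[
\alpha_j(\eta(\sigma)) \leq -a + \sigma L + V(\eta(\sigma)) = (1 - \sigma)\theta + \sigma(\theta' + L - a) \, .
\]
The left inequality follows, because $L - a \leq h$.
\end{proof}

\begin{proposition}\label{prop:doubling}
For $1 \leq j \leq n$ and $0 \leq \kappa \leq n - j$, there is a unique shortest curve from $P_j$ to $Q_j$ for $d_{j,\kappa}$, and it is piecewise linear. If $j \geq 2$, it consists of $2^{j-2}$ arcs along which $u_2 - \bar u_2$ goes monotonically from $-h_1$ to $h_1$ and from $h_1$ to $-h_1$, alternately.
\end{proposition}

\begin{proof}
The case $j = 1$ is trivial. We assume the result for $j$ and all $\kappa \leq n - j$, and we prove it for $j + 1$ and a given $\kappa \leq n - j - 1$. We use two instances of Lemma~\ref{lemma:attract}(i):
\begin{align*}
G_1(u) & \coloneqq d_{j,\iota + \kappa}(P_j, u)^2 + (h_j + \beta_j(u))^2 \, , \\
G_2(u) & \coloneqq d_{j,\iota}(P_j, u)^2 + (1 + \kappa)(h_j + \beta_j(u))^2 \, .
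\end{align*}
Let $Q_j - \theta_1$ and $Q_j - \theta_2$ be their minimizers. By the product structure, it suffices to study the curves from $P_{j+1} + \theta_1$ to $Q_{j+1} + \theta_2$. We call the component in $\Scal_j$ of such a curve its \emph{base}. The squared speed of the curve is that of its base for $d_{j,\iota}$, plus $\dot w_{j+1}^2 + \kappa \dot \beta_{j+1}^2$.

\emph{Lower bound.} The difference $u_{j+1} - \bar u_{j+1}$ is negative at the start and positive at the end. Cut the curve at the first time it meets the mirror $\{u_{j+1} = \bar u_{j+1}\}$, and let $u$ be the base point at that time.

On the first part, $\bar u_{j+1} = \beta_j$. Hence $\beta_{j+1} = h_j + \beta_j$, since $\alpha_j \leq \beta_j + D_j$. The squared speed is then that of the base for $d_{j,\iota+\kappa}$, plus $\dot w_{j+1}^2$. The base goes from $P_j + \theta_1$ to $u$, while $w_{j+1}$ goes from $\theta_1 - h_j$ to $\beta_j(u)$. By Minkowski's inequality, this part has length at least $G_1(u - \theta_1)^{1/2}$.

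On the second part, the base goes from $u$ to $P_j + \theta_2$. The function $w_{j+1}$ goes from $\beta_j(u)$ to $\theta_2 - h_j$, and $\beta_{j+1}$ goes from $h_j + \beta_j(u)$ to $\theta_2$. This part has length at least $G_2(u - \theta_2)^{1/2}$. The total length is thus at least
\begin{equation}\label{eq:bound}
(\min G_1)^{1/2} + (\min G_2)^{1/2} \, ,
\end{equation}
and equality requires $u = Q_j$.

\emph{Attainment.} Let $\eta_1$ be the shortest curve from $P_j + \theta_1$ to $Q_j$ for $d_{j,\iota+\kappa}$, and $\eta_2$ the shortest curve from $P_j + \theta_2$ to $Q_j$ for $d_{j,\iota}$. Put $r_k(\sigma) \coloneqq (1 - \sigma)(\theta_k - h_j)$ for $k = 1, 2$. Lemma~\ref{lemma:attract}(iii) states that
\begin{equation}\label{eq:feasible}
\alpha_j(\eta_k(\sigma)) - h_j \leq r_k(\sigma) < \beta_j(\eta_k(\sigma)) \qquad (0 \leq \sigma < 1) \, .
\end{equation}
Consider the curve that follows $(\eta_1, r_1, \beta_j(\eta_1))$ and then $(\eta_2, \beta_j(\eta_2), r_2)$ backwards. The two parts meet at $(Q_j, 0, 0)$. By the right inequality in~\eqref{eq:feasible}, the curve lies in $\Scal_{j+1}$, and $w_{j+1} = r_k$ on the $k$th part. By the left inequality, $\beta_{j+1} = h_j + r_2$ on the second part. The bases have constant speed and the $r_k$ are affine. So Minkowski's inequality is an equality on both parts, and~\eqref{eq:bound} is attained.

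\emph{Uniqueness.} A shortest curve has $u = Q_j$, and achieves equality in Minkowski's inequality on both parts. On each part, its base is then a shortest curve traversed at constant speed, and $w_{j+1}$ is affine. By the induction hypothesis, the base and $w_{j+1}$ are those of the curve above. The strict inequality in~\eqref{eq:feasible} shows that the mirror is met only once. By continuity, this determines which of $u_{j+1}$ and $\bar u_{j+1}$ equals $w_{j+1}$ at each time.

The curve is piecewise linear, because $\eta_1$, $\eta_2$ and $\beta_j$ are. If $j = 1$, the difference $u_2 - \bar u_2$ goes linearly from $-h_1$ to $0$, and then from $0$ to $h_1$. If $j \geq 2$, the base runs through $\eta_1$ and then through $\eta_2$ backwards. Since $u_2 - \bar u_2$ is unchanged by the addition of constants, the number of arcs doubles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
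Let $g_t$ be the centroid of the feasible set $\bm \Pcal(t)$ of~\eqref{eq:LP}. By~\eqref{eq:top}, the greatest element of $\Scal$ is $u^* \coloneqq (P_n, 0)$. For every $\eps > 0$, the $i$th slack is thus at most $t^{u^*_i + \eps}$ on $\bm \Pcal$, and hence on $\bm \Pcal(t)$ for $t \gg 1$. On the other hand, a nonnegative affine function on a convex body takes at the centroid at least $1/(n+1)$ times its maximum. Comparing with a lift of $u^*$, we conclude that $\log_t s_t(g_t) \to u^*$.

Let $\eta$ be the shortest curve from $P_n$ to $Q_n - h_n$ for $d_{n,0}$, and let $\ell$ be its length. Lemma~\ref{lemma:attract}(iii) gives $\alpha_n(\eta) \leq 0$, so $(\eta, 0)$ is a curve in $\Scal$. By Lemma~\ref{lemma:speed}, Lemma~\ref{lemma:attract}(ii) and Proposition~\ref{prop:doubling}, it is the unique shortest curve in $\Scal$ from $u^*$ to $\{\beta_n \leq -h_n\}$. It consists of $2^{n-2}$ arcs, and $u_2 - \bar u_2$ reverses its direction between two consecutive arcs. Each arc contains at least two linear pieces, because $u_1 = u_2 \vee \bar u_2$ and $u_2 - \bar u_2$ changes sign along it. There are therefore at least $2^{n-1}$ linear pieces.

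Take a lift of $Q_n - h_n$, and scale it so that $q_n = t^{-h_n}$. It is strictly feasible, since $\val p_n = D_n - h_n < 0$. By Theorem~\ref{th:metric}(i), the shortest admissible curves have length at most $(\ell + o(1)) \log t$. Now let $\gamma_t$ be as in~(i), with $t$ possibly restricted to a sequence. By Theorem~\ref{th:metric}(ii), every subsequence of $\log_t s_t(\gamma_t)$ has a further subsequence that converges uniformly to a curve in $\Scal$ of speed at most $\ell$. This curve starts at $u^*$. It ends in $\{\beta_n \leq -h_n\}$, because $q_n$ is a positive combination of slacks. By uniqueness, it is $(\eta, 0)$. This proves~(i).

Along $\eta$, there are $2^{n-2} + 1$ successive times at which $u_2 - \bar u_2$ alternates between $-h_1$ and $h_1$. For $t \gg 1$, the form $x_2 - \bar x_2 = 2x_2 - x_1$ alternates in sign along $\gamma_t$ at the same times. If~(ii) failed, we could find $t_k \to +\infty$ and admissible curves, shortest up to a factor $1 + 1/k$, with fewer than $2^{n-2}$ crossings. Parametrized at constant speed, they would contradict this conclusion.
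\end{proof}

\begin{thebibliography}{AAGH20}

\bibitem[AAGH20]{AAGH20}
X.~Allamigeon, A.~Aznag, S.~Gaubert, and Y.~Hamdi.
The tropicalization of the entropic barrier.
arXiv:2010.10205, 2020.

\bibitem[ABGJ18]{ABGJ18}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM J. Appl. Algebra Geom.}, 2(1):140--178, 2018.

\bibitem[AGV22]{AGV22}
X.~Allamigeon, S.~Gaubert, and N.~Vandame.
No self-concordant barrier interior point method is strongly polynomial.
In \emph{Proc. STOC}, 2022. arXiv:2201.02186.

\bibitem[AZ99]{AZ99}
N.~Amenta and G.~M. Ziegler.
Deformed products and maximal shadows of polytopes.
In \emph{Advances in Discrete and Computational Geometry}, Contemp. Math. 223, pages 57--90. AMS, 1999.

\bibitem[BE15]{BE15}
S.~Bubeck and R.~Eldan.
The entropic barrier: a simple and optimal universal self-concordant barrier.
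In \emph{Proc. COLT}, 2015. arXiv:1412.1587.

\bibitem[BN78]{BN78}
O.~Barndorff-Nielsen.
\emph{Information and Exponential Families in Statistical Theory}.
Wiley, 1978.

\bibitem[Che21]{Che21}
S.~Chewi.
The entropic barrier is $n$-self-concordant.
arXiv:2112.10947, 2021.

\bibitem[DW92]{DW92}
A.~W.~M. Dress and W.~Wenzel.
Valuated matroids.
\emph{Adv. Math.}, 93(2):214--250, 1992.

\bibitem[FP25]{FP25}
X.~Flamm and A.~Parreau.
Non-Archimedean Hilbert geometry and degenerations of real Hilbert geometries.
arXiv:2503.22671, 2025.

\bibitem[KM72]{KM72}
V.~Klee and G.~J. Minty.
How good is the simplex algorithm?
In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem[NN94]{NN94}
Yu. Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}.
SIAM, 1994.

\bibitem[NN08]{NN08}
Yu. Nesterov and A.~Nemirovski.
Primal central paths and Riemannian distances for convex sets.
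\emph{Found. Comput. Math.}, 8(5):533--560, 2008.

\bibitem[NT02]{NT02}
Yu. Nesterov and M.~J. Todd.
On the Riemannian geometry defined by self-concordant barriers and interior-point methods.
\emph{Found. Comput. Math.}, 2(4):333--361, 2002.

\bibitem[Spe08]{Spe08}
D.~E. Speyer.
Tropical linear spaces.
\emph{SIAM J. Discrete Math.}, 22(4):1527--1558, 2008.

\bibitem[Vai96]{Vai96}
P.~M. Vaidya.
A new algorithm for minimizing convex functions over convex sets.
\emph{Math. Program.}, 73(3):291--341, 1996.

\end{thebibliography}

\end{document}
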